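# How Many Structure Elements? Learned versus Fixed Representations of Persistence Barcodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofer, Kwitt and Niethammer feed a barcode to a neural network by summing $N$ learnable functions, called structure elements, over its bars. They argue that learning these functions is preferable to fixing them, and they leave open how to choose $N$. We settle both questions, up to a logarithmic factor, for uniform approximation of the hardest task that is 1-Lipschitz in the $p$-Wasserstein distance, $1\le p<\infty$. The results apply to every class of barcodes in a bounded window that is closed under shortening bars. The deciding quantity is the error of clustering the bars of a *single* barcode. With $N$ arbitrary continuous elements, chosen for the task, one cannot do better than a constant times the clustering error with $90N$ centers. Conversely, one fixed layer of $O(NJ)$ Lipschitz elements, independent of both class and task, attains that error up to a constant factor and the cost of rounding to resolution $2^{-J}$. Thus, at comparable worst-case accuracy, learning saves at most a logarithmic factor in width. On some classes it does save this factor, and on others even learned layers have to pay it. For barcodes of bounded degree-$q$ total persistence, $q<p$, we find the exact order of the error, which is the same for learned and fixed layers.

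**Keywords:** Topological data analysis, persistence barcodes, representation learning, approximation theory, quantization

## 1. Introduction

Persistent homology summarizes data by a barcode, a finite multi set of intervals. Most learning methods expect vectors, so barcodes are commonly vectorized by summing a few functions over their bars. In persistence images (Adams et al., 2017) these functions are fixed in advance. Hofer et al. (2019) made them trainable and obtained an input layer for neural networks whose output adapts to the task.

Two questions come with this design. The first is listed as an open problem by Hofer et al. (2019, Section 7): how many structure elements should the layer have? The second concerns its premise: how much does a *task-specific* layer gain over a *task-agnostic* one?

The evident bounds answer neither question. A histogram needs one element per cell of a fine grid. An injective layer needs a number of elements proportional to the number of bars, although most bars may be short or nearly repeated. Lower bounds face a different difficulty. A learned layer does not have to identify the barcode. It only has to retain one real number, the value of the task.

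**Contributions.** We consider barcodes in the unit window and tasks that are 1-Lipschitz for the Wasserstein distance $\mathrm w_p$, $1\le p<\infty$. The error is uniform over a class of barcodes, and the network after the input layer is unrestricted. Let $\sigma_k$ be the largest error, over the class, of clustering one barcode with $k$ centers and the diagonal.

1. We construct a fixed layer of width $O(kJ)$ that serves every task on every class, with error at most a constant times the sum of $\sigma_k$ and the cost of rounding to resolution $2^{-J}$ (Theorems 4 and 6).
2. If the class is closed under shortening bars, some task has error at least a constant times $\sigma_{90N}$ for every layer of width $N$ (Theorem 8).
3. The factor $J$ cannot be removed, either from the comparison with clustering or from the comparison of learned and fixed layers (Theorem 10).
4. For bounded degree-$q$ total persistence, $q<p$, the optimal errors of learned and fixed layers have the same order, which we determine (Theorem 12).

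For example, take a class that is closed under shortening and has at most $n$ bars per barcode. Suppose that each task can be solved to accuracy $\varepsilon\le1$ with $N$ elements of its own. Then $O(N\log(2n/\varepsilon))$ elements, chosen without seeing any data, solve all tasks to accuracy $O(\varepsilon)$. The constants are absolute.

These are statements about the hardest stable task. A particular task may need only one learned element, and we make no claims about optimization or sample size.

**Organization.** Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 contains the main theorem. Section 5 applies it to data sets and to bounded total persistence, and Section 6 concludes. Technical proofs are in Appendix A.

## 2. Background

Throughout, $1\le p<\infty$. Unless stated otherwise, $C$ denotes an absolute constant, independent of $p$, whose value may change between occurrences.

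**Barcodes.** We use birth-lifetime coordinates $x=(b,\ell)$ in the window $U=[0,1]^2$, with the maximum norm $|\cdot|$. The diagonal is $\Delta=\{\ell=0\}$, so $x$ has distance $\ell(x)$ from it. A *barcode* is a finite multi set in $U\setminus\Delta$. We write $\mathbb D$ for the set of barcodes and $\uplus$ for their union. Sums over a barcode count multiplicities. The Wasserstein distance is given by
$$
\mathrm w_p(\mathcal D,\mathcal E)^p=\min\Big(\sum_{(x,y)\text{ matched}}|x-y|^p+\sum_{x\text{ unmatched}}\ell(x)^p\Big),
$$
where the minimum is over partial matchings of the bars of $\mathcal D$ with those of $\mathcal E$.

**Layers and tasks.** For a function $s$ on $U$ we put $s(\mathcal D)=\sum_{x\in\mathcal D}s(x)$.

**Definition 1 (Layer)** *A structure element is a continuous function $s:U\to\mathbb R$ that vanishes on $\Delta$. A layer of width $N$ is a map $\mathcal V(\mathcal D)=(s_1(\mathcal D),\dots,s_N(\mathcal D))$ formed from $N$ structure elements.*

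This includes the exponential, rational and rational hat elements of Hofer et al. (2019).

**Definition 2 (Learned and fixed error)** *A task is a function $F:\mathbb D\to\mathbb R$ that is 1-Lipschitz for $\mathrm w_p$. For a nonempty class $\mathcal K\subset\mathbb D$ let*
$$
\operatorname{err}(\mathcal V,F,\mathcal K)=\inf_{\rho}\ \sup_{\mathcal D\in\mathcal K}\big|F(\mathcal D)-\rho(\mathcal V(\mathcal D))\big|,
$$
*where the readout $\rho$ is an arbitrary function. With $\mathcal V$ ranging over layers of width $N$, put*
$$
e^{\rm learn}_N(\mathcal K)=\sup_F\inf_{\mathcal V}\operatorname{err}(\mathcal V,F,\mathcal K),\qquad
e^{\rm fix}_N(\mathcal K)=\inf_{\mathcal V}\sup_F\operatorname{err}(\mathcal V,F,\mathcal K).
$$

Clearly $e_N^{\rm learn}\le e_N^{\rm fix}$. Also, $\operatorname{err}(\mathcal V,F,\mathcal K)$ is half the supremum of $|F(\mathcal D)-F(\mathcal E)|$ over *collisions*, that is, over $\mathcal D,\mathcal E\in\mathcal K$ with $\mathcal V(\mathcal D)=\mathcal V(\mathcal E)$.

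**Clustering and resolution.** For integers $k,J\ge1$ define
$$
\sigma_k(\mathcal D)^p=\min_{Z\subset U,\ |Z|\le k}\ \sum_{x\in\mathcal D}\operatorname{dist}(x,Z\cup\Delta)^p,\qquad
\omega_J(\mathcal D)^p=\sum_{x\in\mathcal D}\min\{\ell(x),2^{-J}\}^p .
$$
For $p=2$, the first is a $k$-means cost in which the diagonal is a free center. For a class, $\sigma_k(\mathcal K)$ and $\omega_J(\mathcal K)$ denote the suprema. If all barcodes in $\mathcal K$ have at most $n$ bars, then $\omega_J(\mathcal K)\le2^{-J}n^{1/p}$.

**Definition 3 (Solid class)** *To shorten a bar $(b,\ell)$ is to replace it by $(b,\ell')$ with $0<\ell'<\ell$. A class is solid if it is closed under shortening bars and under deleting them (shortening to length zero).*

Upper bounds on the number of bars, on total persistence, or on the number of bars longer than each threshold all define solid classes.

**Tools.** We use four known facts.

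*(F1) Integrality.* A nonnegative matrix with row and column sums at most one is a convex combination of partial matchings (Birkhoff-von Neumann). Hence fractional partial matchings cost at least $\mathrm w_p^p$.

*(F2) Borsuk-Ulam.* A continuous odd map $\mathbb S^N\to\mathbb R^N$ has a zero. The same holds on any $(N-1)$-connected space with a free involution (Matoušek, 2003, Section 5.3). For $m>N$, this applies to the $N$-skeleton of $[-1,1]^m$, which consists of the points with at most $N$ coordinates different from $\pm1$.

*(F3) Gaussian matrices.* For $n\ge d$, all singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

*(F4) Set systems.* For $k<W$, there are at least $(W/4k)^{k/2}$ subsets of $\{1,\dots,W\}$ of size $k$ whose pairwise intersections have size less than $k/2$ (Foucart et al., 2010).

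## 3. Related work

**Vectorization techniques.** The layer of Hofer et al. (2019) was generalized in PersLay (Carrière et al., 2020). Perea et al. (2023) prove that template functions give universal approximation on compact sets of barcodes. Divol and Lacombe (2021) study quantization with the diagonal as a free center. Recent constructions without trained elements include landmark embeddings (Majhi et al., 2026) and persistence spheres (Pegoraro, 2026). We are not aware of an earlier comparison of optimal learned and fixed widths on general classes. The exact encoding of long bars in Theorem 12 is Prony's classical argument, and is close to the complex polynomials of Di Fabio and Ferri (2015).

**Learning with sets.** Our networks are instances of Deep Sets (Zaheer et al., 2017). For $n$ points in $\mathbb R^d$, a sum of dimension $2nd+1$ can be injective (Amir et al., 2023). Wagstaff et al. (2022), for $d=1$, and Syed et al. (2026), for general $d$, use Borsuk-Ulam arguments to bound the dimension needed for universality when the encoder may depend on the target. These are the closest predecessors of Theorem 8. They concern all sets of a given cardinality, whereas we bound the error at every width in terms of the geometry of any given barcode. The use of Borsuk-Ulam for nonlinear approximation is classical (see DeVore et al., 1989). Our hard task adapts the index function of communication complexity, and our choice of radii follows Mettu and Plaxton (2003).

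**Sparse recovery.** The closest predecessor of Theorem 6 is Indyk and Price (2011). They recover near-optimal $k$-point approximations of images in the 1-Wasserstein distance, from a number of linear measurements of order $k$ times a logarithm. That guarantee is probabilistic for each input. Their guarantees for all inputs at once lose an unbounded factor in the number of measurements or in the error. Theorem 6 holds for all inputs and every finite $p$ without such a loss, and it allows transport to the diagonal.

We follow their plan of compressing a multiscale histogram. Transport bounds by such histograms are standard (Indyk and Thaper, 2003; Weed and Bach, 2019). We also use restricted isometries for structured supports (Baraniuk et al., 2010), counted by description length (Huang et al., 2011), and the block decomposition of Candès et al. (2006). The volume argument in Theorem 10 is that of Foucart et al. (2010). We transfer it to integer multiplicities with the splitting argument of Hobby and Rice (1965).

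## 4. Learned versus fixed vectorizations

We first state the main result, and then prove its two halves in turn.

**Theorem 4 (Width is governed by clustering)** *Let $1\le p<\infty$ and $N,J\ge1$. There is a layer $\mathcal V^*$ of width at most $CNJ$, with Lipschitz elements and depending only on $p,N,J$, such that for every class $\mathcal K$ and every task $F$,*
$$
\operatorname{err}(\mathcal V^*,F,\mathcal K)\le C\big(\sigma_{90N}(\mathcal K)+\omega_J(\mathcal K)\big).\tag{1}
$$
*This bound is achieved with a continuous readout. If $\mathcal K$ is solid, then*
$$
e^{\rm learn}_N(\mathcal K)\ge2^{-18}\,\sigma_{90N}(\mathcal K),\tag{2}
$$
*and consequently*
$$
\sup_F\operatorname{err}(\mathcal V^*,F,\mathcal K)\le C\big(e_N^{\rm learn}(\mathcal K)+\omega_J(\mathcal K)\big).\tag{3}
$$

**Motivation.** A barcode that clusters well is essentially described by a few entries of a multiscale histogram. Their positions vary between barcodes, but random combinations of all entries capture them wherever they are. A barcode that clusters badly contains many separated groups of bars. Some groups can act as an address that tells the task what to ask about the others. An additive layer cannot consult the address before it compresses.

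### 4.1. A layer that is independent of the task

Fix $k,J\ge1$. For $0\le j\le J$ let $G_j=U\cap2^{-j}\mathbb Z^2$. A *node* is a pair $v=(j,z)$ with $z\in G_j$. It has scale $t_v=2^{-j}$, position $z_v=z$ and hat function
$$
\psi_v(x)=\big(1-2^j|b(x)-b(z)|\big)_+\big(1-2^j|\ell(x)-\ell(z)|\big)_+ .
$$
The hats of one level sum to one on $U$. We call $v$ *active* if $\ell(z_v)\ge2t_v$. Define the multiscale histogram
$$
y(\mathcal D)=\big(t_v^p\,\psi_v(\mathcal D)\big)_{v\text{ active}}.
$$

**Lemma 5** *For all $\mathcal D,\mathcal E\in\mathbb D$,*
$$
\mathrm w_p(\mathcal D,\mathcal E)^p\le4^p\|y(\mathcal D)-y(\mathcal E)\|_1+2^p\big(\omega_J(\mathcal D)^p+\omega_J(\mathcal E)^p\big).
$$

**Proof** See Appendix A.1.

The histogram has about $4^J$ entries. Before compressing it, we weight the active nodes by
$$
a_v=\min\Big\{\log_2\frac{\ell(z_v)}{t_v},\ \sqrt J\Big\}\ge1 .
$$
These weights balance bars scattered along the diagonal against bars scattered around cluster centers. For a matrix $A$ to be chosen, the structure elements are
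$$
s_i=\sqrt k\sum_{v\text{ active}}A_{iv}\,a_v\,t_v^p\,\psi_v .\tag{4}
$$
They are Lipschitz and vanish for $\ell\le2^{-J}$. So they meet the conditions of Hofer et al. (2019, Theorems 12 and 13) for $\mathrm w_1$-stability and $\mathrm w_p$-continuity, with constants that depend on the layer.

**Theorem 6 (Recovery from a fixed layer)** *There is a matrix $A$ with at most $CkJ$ rows such that the layer $\mathcal V$ of Eq. (4) satisfies, for all $\mathcal D,\mathcal E\in\mathbb D$,*
$$
\mathrm w_p(\mathcal D,\mathcal E)\le C\Big(\sigma_k(\mathcal D)+\sigma_k(\mathcal E)+\omega_J(\mathcal D)+\omega_J(\mathcal E)+\|\mathcal V(\mathcal D)-\mathcal V(\mathcal E)\|_2^{1/p}\Big).
$$

**Proof** All nodes in this proof are active, so their levels lie in $\{1,\dots,J\}$. Put $B=kJ$.

*Step 1: the matrix.* For a nonempty $\hat Z\subset G_J$ with at most $2k$ points, define the cost of a node by
$$
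\kappa(v)=\log_2\big(2+\operatorname{dist}(z_v,\hat Z)/t_v\big)\in[1,2J].
$$
The cost of a set of nodes is the sum of their costs. Call a set *cheap* if its cost is at most $39B$ for some $\hat Z$.

The sum of $(2+|z|)^{-3}$ over any translate of $\mathbb Z^2$ is at most $C$. Summing over levels and over points of $\hat Z$ gives $\sum_v2^{-3\kappa(v)}\le CB$. For fixed $\hat Z$, the number of sets of cost at most $39B$ is therefore at most
$$
2^{117B}\prod_v\big(1+2^{-3\kappa(v)}\big)\le e^{CB}.
$$
There are at most $|G_J|^{2k}\le e^{CB}$ choices of $\hat Z$. Hence there are at most $e^{CB}$ cheap sets, each with at most $39B$ nodes.

Let $A$ be $n^{-1/2}$ times a standard Gaussian matrix with $n$ rows, where $n$ is a sufficiently large constant multiple of $B$. By (F3) with $u=\sqrt n/4$ and a union bound, some realization satisfies
$$
\tfrac12\|g\|_2\le\|Ag\|_2\le\tfrac32\|g\|_2\quad\text{whenever $g$ is supported on a cheap set.}\tag{5}
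$$
We fix it.

*Step 2: near and far nodes.* Given $\mathcal D,\mathcal E$, put
$$
h=y(\mathcal D)-y(\mathcal E),\qquad g_v=a_vh_v,\qquad S=\sigma_k(\mathcal D)^p+\sigma_k(\mathcal E)^p .
$$
Then $\mathcal V(\mathcal D)-\mathcal V(\mathcal E)=\sqrt k\,Ag$. Let $Z$ be the union of nonempty optimal center sets for the two barcodes, and let $f=\operatorname{dist}(\cdot,Z\cup\Delta)$. Thus $\sum_{x\in\mathcal D\uplus\mathcal E}f(x)^p\le S$. From now on, $\kappa$ refers to the set $\hat Z$ obtained by rounding $Z$ to nearest points of $G_J$.

Call $v$ *near* if $\operatorname{dist}(z_v,Z)<\frac32t_v$, and *far* otherwise. Each center has at most nine near nodes per level, and these have cost at most $2$. So the set $T_0$ of near nodes has at most $18B$ elements and cost at most $36B$.

If $v=(j,z)$ is near the center $c$, then $\ell(z)\ge2t_v$ gives $t_v/2<\ell(c)<2\ell(z)$. Only levels with $2^j\ell(c)>1/2$ occur, and on them
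$$
\log_2(\ell(z)/t_v)\ge\max\{1,\ \log_2(2^j\ell(c))-1\}.
$$
The inverse squares of the right side have a bounded sum over these levels. Since $a_v^{-2}\le J^{-1}+(\log_2(\ell(z_v)/t_v))^{-2}$, we obtain
$$
\sum_{v\in T_0}a_v^{-2}\le Ck.\tag{6}
$$

*Step 3: the far nodes carry little mass.* For far $v$ let $\xi_v=f(z_v)/t_v\ge\frac32$. If $\psi_v(x)>0$, then $f(x)\ge f(z_v)-t_v\ge f(z_v)/3\ge t_v/2$. The hats of one level sum to at most one, so
$$
\sum_{v\text{ far}}|h_v|\sqrt{\xi_v}
\le\sum_{x\in\mathcal D\uplus\mathcal E}\sqrt{3f(x)}\sum_{j:\,2^{-j}\le2f(x)}2^{-j(p-1/2)}
\le C2^pS.\tag{7}
$$
If $f(z_v)=\operatorname{dist}(z_v,Z)$, then $\kappa(v)\le\log_2(3+\xi_v)$ and $a_v\le\sqrt J$. Otherwise $f(z_v)=\ell(z_v)$, and then $a_v\le\log_2\xi_v$ and $\kappa(v)\le2J$. In both cases $a_v\sqrt{\kappa(v)}\le C\sqrt{J\xi_v}$. Hence
$$
\sum_{v\text{ far}}|g_v|\sqrt{\kappa(v)}\le C2^pS\sqrt J.\tag{8}
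$$

*Step 4: the near nodes are recovered.* Order the far nodes by decreasing $|g_v|/\sqrt{\kappa(v)}$. Cut this list into consecutive blocks $T_1,T_2,\dots$, closing a block as soon as its cost reaches $B$. Every block costs at most $B+2J\le3B$. Thus all blocks are cheap, and so is $T_0\cup T_1$.

For $r\ge2$ let $\theta_r$ be the largest ratio $|g_v|/\sqrt{\kappa(v)}$ in $T_r$. Then
$$
\|g_{T_r}\|_2\le\theta_r\sqrt{3B},\qquad \theta_rB\le\sum_{v\in T_{r-1}}|g_v|\sqrt{\kappa(v)} .
$$
By Eq. (8), $\sum_{r\ge2}\|g_{T_r}\|_2\le C2^pS/\sqrt k$. Now Eq. (5) gives
$$
\|g_{T_0\cup T_1}\|_2\le2\|Ag\|_2+3\sum_{r\ge2}\|g_{T_r}\|_2\le2\|Ag\|_2+C2^pS/\sqrt k .
$$
By Cauchy-Schwarz and Eq. (6), $\|h_{T_0}\|_1\le C\sqrt k\,\|g_{T_0}\|_2$. Adding the far nodes by Eq. (7), we get
$$
\|h\|_1\le C\big(\|\mathcal V(\mathcal D)-\mathcal V(\mathcal E)\|_2+2^pS\big).
$$
Insert this in Lemma 5 and take $p$-th roots. ■

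### 4.2. A task that resists learning

The next lemma extracts separated groups of bars from a barcode that clusters badly.

**Lemma 7** *Suppose $\sigma=\sigma_k(\mathcal D)>0$, and put $\lambda=(\sigma/11)^p/(512k)$. There are nonnegative 1-Lipschitz structure elements $g_1,\dots,g_k$ such that the sets $\{g_i>0\}$ are disjoint and $\sum_{x\in\mathcal D}g_i(x)^p\ge\lambda$ for every $i$.*

**Proof** See Appendix A.2.

**Theorem 8 (Lower bound for learned layers)** *For every $\mathcal D\in\mathbb D$ and $N\ge1$ there is a task $F$ with the following property. For every layer $\mathcal V$ of width $N$ there are barcodes $\mathcal D_+,\mathcal D_-$, each obtained from $\mathcal D$ by deleting bars and shortening at most $N$ others, such that*
$$
\mathcal V(\mathcal D_+)=\mathcal V(\mathcal D_-),\qquad F(\mathcal D_+)=0,\qquad F(\mathcal D_-)\ge2^{-17}\sigma_{90N}(\mathcal D).
$$

**Proof** Let $m=10N$ and $k=9m$. We may assume $\sigma=\sigma_k(\mathcal D)>0$. Take $\lambda$ and $g_1,\dots,g_k$ from Lemma 7, and let $\mathcal A_i$ consist of the bars of $\mathcal D$ on which $g_i$ is positive.

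*Step 1: scores.* Define $u:\mathbb D\to[0,1]^k$ by
$$
u_i(\mathcal E)=\min\Big\{1,\ \Big(\lambda^{-1}\sum_{x\in\mathcal E}g_i(x)^p\Big)^{1/p}\Big\}.
$$
If $g_i(x)>0$ and $g_j(y)>0$ with $i\ne j$, both functions vanish at some point of the segment from $x$ to $y$. Hence $g_i(x)+g_j(y)\le|x-y|$. It follows that $\sum_i|g_i(x)-g_i(y)|^p\le|x-y|^p$ for all $x,y\in U$. Apply this to an optimal matching, pairing unmatched bars with their projections to $\Delta$. Minkowski's inequality gives
$$
\lambda^{1/p}\|u(\mathcal E)-u(\mathcal E')\|_p\le\mathrm w_p(\mathcal E,\mathcal E').\tag{9}
$$

*Step 2: the task.* A Hamming ball of radius $m$ in $\{0,1\}^{8m}$ has at most $(8e)^m<2^{5m}$ points. We can therefore greedily assign to each $I\subset\{1,\dots,m\}$ an address $z(I)\in\{0,1\}^{8m}$, so that different addresses differ in at least $m$ places. Put $c(I)=(\mathbf 1_I,z(I))\in\{0,1\}^k$. Let $P$ be the set of points of $[0,1]^k$ that agree with some $c(I)$ outside at most $2N$ coordinates. By Eq. (9),
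$$
F(\mathcal E)=\lambda^{1/p}\inf_{w\in P}\|u(\mathcal E)-w\|_p
$$
is a task.

*Step 3: a collision.* Let $\mathcal V$ be given. For $i\le m$ let $\Gamma_i(r)$, $0\le r\le1$, be the path from $\emptyset$ to $\mathcal A_i$ along which the bars grow from lifetime zero, one after another. At any time at most one bar is partly grown, and $r\mapsto\mathcal V(\Gamma_i(r))$ is continuous. Write $r^\pm=\max\{\pm r,0\}$. The map
$$
(r_1,\dots,r_m)\mapsto\sum_{i=1}^m\big(\mathcal V(\Gamma_i(r_i^+))-\mathcal V(\Gamma_i(r_i^-))\big)
$$
is continuous and odd. By (F2) it has a zero in $[-1,1]^m$ with at most $N$ coordinates different from $\pm1$. At this zero put $I_\pm=\{i:r_i=\pm1\}$ and
$$
\mathcal D_\pm=\biguplus_{i=1}^m\Gamma_i(r_i^\pm)\ \uplus\biguplus_{j:\,z(I_+)_j=1}\mathcal A_{m+j}.
$$
Both barcodes carry the same address bars, so $\mathcal V(\mathcal D_+)=\mathcal V(\mathcal D_-)$. Each arises from $\mathcal D$ as required.

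*Step 4: the task separates them.* The vector $u(\mathcal D_\pm)$ agrees with $(\mathbf 1_{I_\pm},z(I_+))$ outside at most $2N$ coordinates. Indeed, at most $N$ indices have $|r_i|<1$, and each of the at most $N$ shortened bars affects at most one score. Thus $u(\mathcal D_+)\in P$ and $F(\mathcal D_+)=0$.

The word $(\mathbf 1_{I_-},z(I_+))$ differs from $c(I_+)$ in at least $m-N$ places, and from every other $c(I)$ in at least $m$ places. So $u(\mathcal D_-)$ differs from each point of $P$ by exactly one in at least $m-5N=5N$ coordinates. Therefore
$$
F(\mathcal D_-)\ge(5N\lambda)^{1/p}=\frac{\sigma}{11\cdot9216^{1/p}}\ge2^{-17}\sigma .\qquad■
$$

In particular, $\{F=0\}$ and $\{F\ge2^{-17}\sigma\}$ form a classification problem with margin $2^{-17}\sigma$ that no layer of width $N$ separates.

### 4.3. Proof of the main theorem

**Proof of Theorem 4** Let $\mathcal V^*$ be the layer of Theorem 6 with $k=90N$, and let $C_0$ be the constant in its inequality. Put $\delta=2C_0(\sigma_k(\mathcal K)+\omega_J(\mathcal K))$, which we may assume finite. Define
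$$
\rho(w)=\inf_{\mathcal E\in\mathcal K}\Big(F(\mathcal E)+C_0\|w-\mathcal V^*(\mathcal E)\|_2^{1/p}\Big).
$$
For $\mathcal D\in\mathcal K$, Theorem 6 and the Lipschitz property of $F$ give
$$
F(\mathcal D)-\delta\le\rho(\mathcal V^*(\mathcal D))\le F(\mathcal D).
$$
So $\rho$ is an infimum of uniformly Hölder functions that is finite at one point. It is therefore finite and Hölder everywhere, which proves Eq. (1).

A solid class that contains $\mathcal D$ also contains the barcodes $\mathcal D_\pm$ of Theorem 8. Taking the supremum over $\mathcal D\in\mathcal K$ proves Eq. (2), and Eq. (3) follows. ■

**Remark 9** *On barcodes with at most $n$ bars, $\mathrm w_\infty\le\mathrm w_p\le2\mathrm w_\infty$ for $p=\log_2(2n)$. Our constants do not depend on $p$. For such classes Theorem 4 therefore also holds for the bottleneck distance, with other absolute constants and a layer that depends on $n$.*

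### 4.4. The logarithmic factor

The factor $J$ in the width is needed for both Eq. (1) and Eq. (3), however large a constant is allowed in the error. To see this, take $\gamma$ small and then $W$ large in the following theorem.

**Theorem 10 (Sharpness)** *Fix $p$ and $0<\gamma\le1/8$. There are $c_1>0$ and an integer $C_1$, depending only on $p$ and $\gamma$, with the following property. Let $k\ge1$ and $W\ge16k^2$ be integers, and let $J=\lceil\log_2(2W/\gamma)\rceil$.*

*(a) There are a solid class $\mathcal K$ and a scale $\Lambda>0$ such that*
$$
\sigma_{C_1k}(\mathcal K)+\omega_J(\mathcal K)\le6\gamma\Lambda,\qquad e_N^{\rm learn}(\mathcal K)\ge\Lambda/16\quad\text{for }N\le c_1kJ .
$$

*(b) There are a solid class $\mathcal K'$ and a scale $\Lambda'>0$ such that*
$$
e^{\rm learn}_{C_1}(\mathcal K')+\omega_J(\mathcal K')\le14\gamma\Lambda',\qquad e_N^{\rm fix}(\mathcal K')\ge\Lambda'/16\quad\text{for }N\le c_1J .
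$$

**Proof** See Appendix A.4.

## 5. From theory to concrete classes

### 5.1. Choosing the width from data

A finite data set is not solid, and one suitably chosen element can separate all its members. The width becomes meaningful once the network must also handle missing or shortened bars. For any nonempty $\mathcal X\subset\mathbb D$, let $\mathcal X^{[N]}$ consist of the barcodes obtained from its members by deleting bars and shortening at most $N$ others.

**Corollary 11** *For every such $\mathcal X$ and all $N,J\ge1$,*
$$
e_N^{\rm learn}(\mathcal X^{[N]})\ge2^{-18}\sigma_{90N}(\mathcal X),\qquad
e^{\rm fix}_{CNJ}(\mathcal X^{[N]})\le C\big(\sigma_{90N}(\mathcal X)+\omega_J(\mathcal X)\big).
$$

**Proof** The first bound follows from Theorem 8. Giving each shortened bar its own center shows $\sigma_{91N}(\mathcal X^{[N]})\le\sigma_{90N}(\mathcal X)$, and $\omega_J$ does not increase. Apply Eq. (1) with $2N$ in place of $N$. ■

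This suggests a rule for the order of the width: cluster each barcode *separately*, and record the largest number of centers needed at the desired accuracy. Hofer et al. (2019) initialize their elements by clustering the pooled bars of all training barcodes. Pooled bars can require many more centers, because clusters may move from one barcode to the next. By Corollary 11, this movement costs at most a logarithmic factor in width.

### 5.2. Bounded total persistence

For $q>0$ consider the solid class
$$
\mathcal P_q=\Big\{\mathcal D\in\mathbb D:\ \sum_{x\in\mathcal D}\ell(x)^q\le1\Big\}.
$$
It puts no bound on the number of bars. Such constraints arise for tame Lipschitz functions on a compact Riemannian manifold of dimension less than $q$ (Cohen-Steiner et al., 2010). On these classes learning changes the worst-case error by at most a constant factor.

**Theorem 12 (Exact rates)** *Let $1\le p<\infty$ and $0<q<p$. For $N\ge2$, with constants depending only on $p$ and $q$,*
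$$
e_N^{\rm learn}(\mathcal P_q)\asymp e_N^{\rm fix}(\mathcal P_q)\asymp R(N):=
\begin{cases}
N^{1/p-1/q},& q\le1,\\
N^{q/p-1},& q>1,\ p<2q,\\
(N^{-1}\log N)^{1/2},& q>1,\ p=2q,\\
N^{1/p-1/2-1/(2q)},& q>1,\ p>2q.
\end{cases}
$$

**Proof** See Appendix A.5.

## 6. Discussion

**Number of structure elements.** On a solid class, the width needed for all stable tasks is the number of centers needed to cluster each single barcode. This holds up to constant factors in accuracy and a factor in width that is logarithmic in the resolution.

**Learnable vectorizations.** In the same worst-case sense, learning the elements saves at most that logarithmic factor, and sometimes it does save it. Larger savings must come from properties of the task or the data beyond stability and solidity. This is consistent with the gains that Hofer et al. (2019) observe on particular benchmarks.

**Functional form.** The lower bound covers all continuous elements, so no refinement of their shape avoids it. The elements of Eq. (4) come within the logarithmic factor of it. Unlike radial elements, each of them mixes all locations and scales.

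**Open problems.** We do not bound the size of the readout, and we do not claim that the whole network is $\mathrm w_p$-Lipschitz. It would be useful to know whether the same widths suffice under either requirement. Also, the saving in Theorem 10(b) occurs at bounded learned width. Whether a full factor $J$ can be saved at large learned width remains open.

## Appendix A. Proofs

### A.1. Proof of Lemma 5

**Proof** Bilinear interpolation gives
$$
\psi_{(j-1,z')}=\sum_{z\in G_j}\psi_{(j-1,z')}(z)\,\psi_{(j,z)}.\tag{10}
$$
A nonzero coefficient requires $|z-z'|\le2^{-j}$. So if $(j-1,z')$ is active, every node with a nonzero coefficient is active too.

We build a fractional partial matching. Give each bar $x$ of either barcode unit mass, and distribute it over level $J$ in the proportions $\psi_{(J,z)}(x)$. Then perform the following stage for $j=J,\dots,0$.

- Declare the mass at inactive nodes unmatched.
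- At each active node, match as much mass from $\mathcal D$ with mass from $\mathcal E$ as possible.
- Move the remaining mass from $z$ to level $j-1$ in the proportions $\psi_{(j-1,z')}(z)$.

Level $0$ has no active nodes, so all mass is eventually settled.

By induction and Eq. (10), the signed mass arriving at an active node $v$ is $\psi_v(\mathcal D)-\psi_v(\mathcal E)$. The mass that survives stage $j$ is thus $m_j=\sum_v|\psi_v(\mathcal D)-\psi_v(\mathcal E)|$, summed over the active nodes of level $j$.

Mass at level $j$ is within $2^{-J}+\sum_{i=j+1}^J2^{-i}=2^{-j}$ of its bar, and inactive nodes of that level have height at most $2^{-j}$. Mass settled at stage $j$ therefore costs at most $(2\cdot2^{-j})^p$ per unit. The stages below $J$ cost at most
$$
\sum_{j=1}^J(4\cdot2^{-j})^pm_j=4^p\|y(\mathcal D)-y(\mathcal E)\|_1 .
$$
At stage $J$, a bar with $\ell(x)\le2^{-J}$ sends all its mass to inactive nodes and costs $\ell(x)^p$. Any other bar contributes at most $(2\cdot2^{-J})^p$ to this stage. Now apply (F1). ■

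### A.2. Proof of Lemma 7

**Proof** For a bar $x$ of $\mathcal D$ and $r>0$, consider the tent $(r-|x-\cdot|)_+$. It is positive exactly on the open ball of radius $r$ about $x$, and it vanishes on $\Delta$ if $r\le\ell(x)$. Its *weight* is
$$
\mu(x,r)=\sum_{y\in\mathcal D}(r-|x-y|)_+^p .
$$
This increases continuously and strictly from $0$ to $\infty$. Let $r(x)$ solve $\mu(x,r(x))=\lambda$.

Go through the distinct bars with $r(x)\le\ell(x)$ in order of increasing $r(x)$. Keep $x$ if its ball of radius $r(x)$ misses the balls kept before. If at least $k$ bars are kept, their tents prove the lemma.

Otherwise let $Z$ be the set of kept bars and $f=\operatorname{dist}(\cdot,Z\cup\Delta)$. Then $\sum_{x\in\mathcal D}f(x)^p\ge\sigma^p$. Every bar satisfies $f(x)\le2r(x)$: either $\ell(x)<r(x)$, or its ball meets a kept ball of no larger radius. Hence
$$
\mu(x,f(x)/5)<\lambda\quad\text{whenever }f(x)>0 .\tag{11}
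$$

Among the bars with $f>0$, choose a maximal set $X$ such that distinct $x,x'\in X$ satisfy $|x-x'|>\min\{f(x),f(x')\}/10$. Give each $x\in X$ the tent of radius $f(x)/5\le\ell(x)$. By maximality, each bar $y$ with $f(y)>0$ is within $f(x)/10$ of some $x\in X$. The tent of that $x$ is at least $f(x)/10\ge f(y)/11$ at $y$. The total weight of the tents is thus at least $(\sigma/11)^p$.

Suppose that the balls of $x,x'\in X$ meet. Then
$$
|f(x)-f(x')|\le|x-x'|<(f(x)+f(x'))/5 .
$$
This gives $\frac23f(x)<f(x')<\frac32f(x)$ and $|x-x'|<f(x)/2$. For fixed $x$, all such points $x'$, including $x$, lie in a square of side $f(x)$ and are more than $f(x)/15$ apart. There are at most $256$ of them.

Greedy coloring therefore splits the tents into $256$ families, each with disjoint balls. One family has total weight at least $(\sigma/11)^p/256=2k\lambda$. By Eq. (11), we can successively remove from it $k$ groups, each of weight in $[\lambda,2\lambda)$. Let $g_i$ be the maximum of the tents in the $i$-th group. ■

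### A.3. Two auxiliary lemmas

**Lemma 13 (Equal histograms)** *Let $\chi_0,\dots,\chi_m\ge0$ sum to one on the bars of $\mathcal D$ and $\mathcal E$, and suppose $\chi_a(\mathcal D)=\chi_a(\mathcal E)$ for $a\ge1$. There is a partial matching in which each matched pair satisfies $\chi_a(x)\chi_a(y)>0$ for some $a\ge1$, and each unmatched bar satisfies $\chi_0(x)>0$.*

**Proof** Put $\pi(x,y)=\sum_{a\ge1}\chi_a(x)\chi_a(y)/\chi_a(\mathcal D)$, omitting terms with denominator zero. The row and column sums are the values of $1-\chi_0$. Any partial matching with positive weight in the decomposition (F1) has the stated properties. ■

The next lemma replaces real coefficients by integer multiplicities *exactly*.

**Lemma 14 (Exact rounding)** *Let $\mathcal V$ have width $N$, and write $\phi(x)=\mathcal V(\{x\})$. Let $x_1,\dots,x_W$ be bars and $\theta\in\mathbb R^W$. There are barcodes $\mathcal R,\mathcal R'$, consisting of possibly shortened copies of the $x_i$, such that*
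$$
\sum_i\theta_i\phi(x_i)=\mathcal V(\mathcal R')-\mathcal V(\mathcal R),\qquad|\mathcal R|+|\mathcal R'|\le\|\theta\|_1+W+8N .
$$

**Proof** Let $\Sigma_m$ be the set of sums of at most $m$ terms $\pm\phi(x)$, where each $x$ is a possibly shortened $x_i$. This set is compact, because $\phi$ extends continuously by zero to $\Delta$. We claim that
$$
w\in\Sigma_m\ \Longrightarrow\ w/2\in\Sigma_{m/2+4N}.\tag{12}
$$
Suppose $w$ has $m'\le m$ terms. Growing them one after another gives a path $[0,m']\to\mathbb R^N$ from $0$ to $w$. For $\zeta\in\mathbb S^N$, cut $[0,m']$ into $N+1$ consecutive intervals of lengths $m'\zeta_j^2$. Add the increments of the path over them, with signs $\operatorname{sgn}\zeta_j$. This defines a continuous odd map, which has a zero by (F2). At that zero, the increments of either sign add up to $w/2$.

Subdivide the intervals at the integers. Each whole unit interval contributes one term. There are at most $2N$ other pieces, and each contributes at most two terms. One of the two signs has at most $m/2$ whole intervals, which proves Eq. (12).

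Round each $\theta_i$ towards zero. The integer parts use at most $\|\theta\|_1$ terms. By binary expansion, the remainder is $\sum_{j\ge1}2^{-j}u_j$ with $u_j\in\Sigma_W$. By Eq. (12), each map $w\mapsto(u_j+w)/2$ preserves $\Sigma_{W+8N}$. So all partial sums of the series lie in this set, and by compactness so does its limit. ■

### A.4. Proof of Theorem 10

**Proof** Put
$$
\delta=\gamma^p,\qquad t=\frac1{2W},\qquad M=\lceil18W/\delta\rceil,\qquad\Lambda=t(kM)^{1/p}.
$$
For $1\le i\le2W$ let $x_i=(it,t)$, and call $\{it\}\times(0,t]$ the $i$-th *column*. For an index set $I$, let $\mathcal B_I$ consist of $M$ copies of each $x_i$, $i\in I$.

Let $\mathcal L_r$ be the class of barcodes made of at most $M$ bars in each of at most $r$ columns, together with at most $\delta kM$ extra bars in arbitrary columns. It is solid, and deleting the extra bars costs at most $\gamma\Lambda$. For $r\le2k$ we have $\omega_J(\mathcal L_r)\le3\gamma\Lambda$, since $2^{-J}\le\gamma t$.

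*A collision.* Let $\mathcal V$ have width $N\le c_1kJ$, and let $\phi(x)=\mathcal V(\{x\})$. Take a family $\mathcal I$ of subsets of $\{1,\dots,W\}$ from (F4), so that $|\mathcal I|\ge W^{k/4}$. For $c_1$ small enough, $N\le W$ and $(1+4/\delta)^N<|\mathcal I|$.

The convex hull $Q$ of $\pm\phi(x_1),\dots,\pm\phi(x_W)$ is the unit ball of a normed space of dimension at most $N$. By comparing volumes, it contains at most $(1+4/\delta)^N$ points at mutual distances above $\delta/2$. Apply this to the points $k^{-1}\sum_{i\in I}\phi(x_i)$. We obtain distinct $I,I'\in\mathcal I$ with
$$
\mathcal V(\mathcal B_I)-\mathcal V(\mathcal B_{I'})=\sum_{i\le W}\theta_i\phi(x_i),\qquad\|\theta\|_1\le\delta kM/2 .
$$
Since $W+8N\le\delta kM/2$, Lemma 14 yields a collision
$$
\mathcal D=\mathcal B_I\uplus\mathcal R,\qquad\mathcal E=\mathcal B_{I'}\uplus\mathcal R',\qquad|\mathcal R|+|\mathcal R'|\le\delta kM,
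$$
inside the first $W$ columns.

In the columns of $I\setminus I'$, the barcode $\mathcal B_I$ has at least $kM/2$ bars, while $\mathcal E$ has at most $\delta kM$. So at least $kM/4$ of these bars remain unmatched or are matched to another column. Each costs at least $t^p$, and hence
$$
\mathrm w_p(\mathcal D,\mathcal E)\ge\Lambda/4 .\tag{13}
$$

*Part (a).* Take $\mathcal K=\mathcal L_{2k}$. Placing $\lceil1/\gamma\rceil$ equally spaced centers in each of the $2k$ main columns gives clustering error at most $3\gamma\Lambda$. For the lower bound, let $F$ be the $\mathrm w_p$-distance to the set of templates
$$
\{\mathcal B_H\uplus\mathcal B_{W+H}:H\in\mathcal I\}.
$$
Add $\mathcal B_{W+I}$ to both members of the collision. The results lie in $\mathcal K$ and still collide. The first has $F\le\gamma\Lambda\le\Lambda/8$.

The second is at distance at least $\Lambda/4$ from every template, by the count that gave Eq. (13). For $H=I$ use the columns of $I\setminus I'$, and for $H\ne I$ use those of $W+(H\setminus I)$. The error is therefore at least $\Lambda/16$.

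*Part (b).* Run the construction with $k=1$, and take $\mathcal K'=\mathcal L_1$ and $\Lambda'=\Lambda=tM^{1/p}$. The task $\mathrm w_p(\cdot,\mathcal D)$ and Eq. (13) give the bound for fixed layers.

For the learned bound, fix a task $F$ and let $d=\lceil1/\gamma\rceil$. For a barcode $\mathcal Y$ with at most $M$ bars in one column, let $\mathcal Y^i$ be its translate to column $i$. Round its lifetimes down to multiples of $t/d$, and then its multiplicities down to multiples of $\lceil\delta M/d\rceil$. Each step costs at most $\gamma\Lambda$, and there are at most $(1+d/\delta)^d$ possible results $\mathcal Z$.

The *type* of column $i$ is the list of integers $\lfloor(F(\mathcal Z^i)-F(\emptyset))/(\gamma\Lambda)\rfloor$, indexed by these $\mathcal Z$. Since $|F(\mathcal Z^i)-F(\emptyset)|\le\Lambda$, the number of types is bounded in terms of $p$ and $\gamma$. Columns $i,i'$ of the same type satisfy
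$$
|F(\mathcal Y^i)-F(\mathcal Y^{i'})|\le5\gamma\Lambda\quad\text{for all }\mathcal Y.\tag{14}
$$

Let $\chi_0,\dots,\chi_d$ be the piecewise linear hats on $[0,t]$ with knots $at/d$. For each type and each $a\ge1$, take an element that equals $\chi_a(\ell)$ on the columns of that type and vanishes on the other columns. Such an element is obtained by multiplying $\chi_a(\min\{\ell,t\})$ by a piecewise linear function of $b$. The resulting layer has width at most $C_1$.

Suppose that two members of $\mathcal L_1$ collide, with main parts $\mathcal Y^i$ and $\tilde{\mathcal Y}^{i'}$. In each of them, stack the bars from all columns of the type of $i$ onto one column. By Lemma 13, the two stacks are within distance $2\gamma t(4M)^{1/p}\le8\gamma\Lambda$.

If $i'$ has the same type as $i$, it follows that $\mathrm w_p(\mathcal Y^i,\tilde{\mathcal Y}^i)\le10\gamma\Lambda$. By Eq. (14), and allowing for the extra bars, the two values of $F$ differ by at most $17\gamma\Lambda$. If the types differ, $\mathcal Y^i$ is within $10\gamma\Lambda$ of $\emptyset$, and by symmetry so is $\tilde{\mathcal Y}^{i'}$. The values then differ by at most $22\gamma\Lambda$. Hence $e^{\rm learn}_{C_1}(\mathcal L_1)\le11\gamma\Lambda$. ■

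### A.5. Proof of Theorem 12

**Proof** Constants may depend on $p$ and $q$. The errors are non-increasing in $N$ and at most one, because $\mathrm w_p(\mathcal D,\emptyset)\le1$ on $\mathcal P_q$. Replacing $N$ by a constant multiple changes $R(N)$ by a bounded factor. By Eq. (2), it therefore suffices to construct fixed layers of width $O(N)$ with error $O(R(N))$, and to show $\sigma_k(\mathcal P_q)\gtrsim R(k)$ for large $k$.

*Long bars.* Put $\tau=N^{-1/q}$. A barcode in $\mathcal P_q$ has at most $N$ bars with $\ell>\tau$. Take as elements the real and imaginary parts of
$$
(\ell-\tau)_+\,(b+\mathrm i\ell)^j,\qquad0\le j<2N .
$$
A Vandermonde matrix with $2N$ rows and at most $2N$ distinct nodes has independent columns. So colliding barcodes have the same long bars, with multiplicities. These bars also cancel in any further elements, and we may remove them.

If $q\le1$, leave all remaining bars unmatched. This gives $\mathrm w_p^p\le2\tau^{p-q}=2R(N)^p$.

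*Short bars.* Let $q>1$, and put $R=R(N)$ and $t_a=2^aR^{p/(p-q)}$ for $a\ge0$. Take the piecewise linear partition of unity $\vartheta_0,\vartheta_1,\dots$ in $\ell$ with knots $t_a$, where $\vartheta_0=1$ on $[0,t_0]$.

For each $a\ge1$ with $t_{a-1}<\tau$, multiply $\vartheta_a$ by the bilinear hats of a grid with mesh $r_a=Rt_a^{q/p}\le t_a$. Add the nonzero products to the layer. Their number is at most a constant times
$$
\sum_a\frac{t_a}{r_a^2}=R^{-2}\sum_at_a^{1-2q/p}\lesssim
\begin{cases}
1/t_0,&p<2q,\\
R^{-2}\log N,&p=2q,\\
R^{-2}\tau^{1-2q/p},&p>2q.
\end{cases}
$$
Each of these is $O(N)$.

Apply Lemma 13 with $\chi_0=\vartheta_0$ to the short bars of a collision. Each matched bar moves by $O(R\ell^{q/p})$. Each unmatched bar has $\ell<2t_0$, so that $\ell=O(R\ell^{q/p})$. Summing $p$-th powers gives $\mathrm w_p=O(R)$.

*Lower bounds.* Suppose that at least $2k$ disjoint open balls miss $\Delta$. Suppose also that the center of the $i$-th ball, of radius $r_i$, is a bar of multiplicity $m_i$ with $m_ir_i^p\ge\beta$. Any $k$ cluster centers miss at least $k$ balls, so $\sigma_k^p\ge k\beta$. We use this in four configurations, all of which lie in $\mathcal P_q$.

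- For $q\le1$, take the $2k$ bars $(i/2k,t)$ with $t=(2k)^{-1/q}$, and radii $t/2$. Then $\sigma_k^p\gtrsim k^{1-p/q}$.
- For $q>1$ and $p<2q$, put $t=1/2k$. Take the $2k$ bars $(it,t)$, each with multiplicity $\lfloor(2k)^{q-1}\rfloor$, and radii $t/2$. Then $\sigma_k^p\gtrsim k^{q-p}$.
- For $q>1$ and $p>2q$, put $t=(2k)^{-1/q}$. Since $\sqrt{t/k}\lesssim t$, a grid in the strip $t/2\le\ell\le t$ provides $2k$ bars with radii of order $\sqrt{t/k}$. Then $\sigma_k^p\gtrsim k(t/k)^{p/2}$.
- For $q>1$ and $p=2q$, fix $1/q<\alpha<\alpha'<1$. There are $L\asymp\log k$ powers $t$ of $1/4$ in $[k^{-\alpha'},k^{-\alpha}]$. In each strip $t/2\le\ell\le t$ place $m=\lceil2k/L\rceil$ grid points, with radii of order $\sqrt{t/m}=o(t)$. Give each the multiplicity $\lfloor t^{-q}/(Lm)\rfloor$, which is at least one for large $k$. Then $\beta\gtrsim k^{-1}m^{-q}$ and $\sigma_k^p\gtrsim(k^{-1}\log k)^{p/2}$.

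In each case $\sigma_k(\mathcal P_q)\gtrsim R(k)$. ■
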